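# A Convexity Criterion for Plug-and-Play Sensors in Synchronous Inertial Navigation Observers

Claude

*Autonomous unpublished manuscript*

## Abstract

A synchronous observer for an Inertial Navigation System (INS) estimates attitude, velocity and position using an error that moves only when a correction is applied. Van Goor, Hamel and Mahony used this property to give each of three sensors its own correction term, and left open whether a barometer can be added in the same way. This paper asks which sensors can be added.

We call a memoryless correction term a *module* if, at every observer state, it never increases a given cost of the error and strictly decreases it whenever the estimate contradicts the noise-free reading. We prove that a module exists for small errors, for some cost with a nondegenerate minimum, if and only if the sets of states consistent with the readings are convex along uniformly short arcs of pure rotation. Whenever any such cost works, the standard one does. In particular, no nonconstant continuous scalar output admits a module.

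For the standard cost, we also find an explicit open set of observer states on which no globally non-increasing barometer or range correction can move the estimate. Finally, we give explicit modules for constraints that are linear in the quaternion coordinates of the state. Combined with satellite position, these converge almost globally along bounded, uniformly distinguishable trajectories.

## 1. Introduction

An Inertial Navigation System (INS) propagates the attitude, velocity and position of a vehicle from gyroscope and accelerometer readings, and relies on aiding sensors to remove drift. These may include a Global Navigation Satellite System (GNSS) receiver, a magnetometer, a barometer or radio ranging. Since the available sensors vary between vehicles and during a mission, it is valuable to design one correction per sensor and have a guarantee that any sum of them is safe.

Geometric observers provide such guarantees. Mahony *et al.* [2] obtained almost-global attitude estimation by summing one term per measured direction. Lageman *et al.* [3] formalised the underlying property of *synchrony*, and Barrau and Bonnabel [4] showed that INS dynamics are group-affine on $\mathbf{SE}_2(3)$. Van Goor *et al.* [1] added an auxiliary state in the extended similarity group $\mathbf{SIM}_2(3)$ to obtain a synchronous INS observer, with separate terms for GNSS position, GNSS velocity and magnetometer. They named the barometer as an open problem and tightly coupled GNSS as a future direction. Van Goor and Mahony [5] later characterised the *dynamics* that admit synchronous models, and Saha *et al.* [6] applied the architecture to landmark-inertial mapping.

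Partial measurements have been handled by other means. Benahmed *et al.* [7] used a linear time-varying reformulation, and Nyoba Tchonkeu *et al.* [8] included a barometer through a cascade. Lunawat *et al.* [9] observed that depth is not an equivariant output for their symmetry. Melis *et al.* [10] found particular groups of scalar attitude measurements for which the trace cost is non-increasing.

The closest general result is due to Sanfelice and Praly [11]. They showed that an observer with infinite gain margin for a Riemannian distance requires geodesically convex output level sets. Their condition depends on the chosen metric, and their observer has no auxiliary state. It therefore does not exclude that a better cost, or a better use of the auxiliary state, could accommodate a barometer.

In this paper, we characterise the *sensors* that fit the architecture of [1]. Corrections are memoryless and must be valid at every observer state (Definition 3.1). The main contributions are:

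1. We give a necessary and sufficient condition for a module to exist near zero error, allowing any $C^2$ cost with a nondegenerate minimum. For the standard cost, the condition also gives the exact range of attitude errors (Theorem 5.1).
2. We determine which sensors can take over the other role of GNSS position, which is to counteract the shrinking of the auxiliary state (Theorem 5.3).
3. We rule out nonconstant continuous scalar outputs and classify the admissible constraints on position and velocity (Theorems 6.1 and 6.2).
4. We prove convergence of the constructed modules alongside GNSS position on bounded, uniformly distinguishable trajectories (Theorem 7.1). In contrast, an observer built only from separate barometer and range terms, each globally non-increasing for the standard cost, is not even locally convergent (Corollary 7.3).

To the best of our knowledge, this is the first necessary and sufficient condition on sensors for this architecture. Table 1 lists examples.

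**Table 1.** Consequences for particular sensors.

| Measurement | Admits a module | Sustains the auxiliary state |
|---|:-:|:-:|
| GNSS position with any known lever arm; GNSS velocity | yes | yes |
| Body-frame landmark position; body-frame velocity | yes | yes |
| Three-axis magnetometer | yes | no |
| The pair $(w^\top p,\ v-w\times p)$, with $w\neq0$ | yes | no |
| Barometer; one range; one bearing; Pitot tube | no | no |

Sections 2 and 3 give notation and pose the problem, and Section 4 describes its geometry. Sections 5, 6 and 7 treat the design of modules, the classification of sensors and the closed loop. Section 8 concludes.

## 2. Preliminaries

### 2.1 Matrix Algebra and Quaternions

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $|A|^2=\langle A,A\rangle$ and $\omega^\times w=\omega\times w$. The distance $d(R_1,R_2)\in[0,\pi]$ on $\mathbf{SO}(3)$ is the rotation angle of $R_1R_2^\top$. Let $\rho(s)=\exp(s\mathbf e_3^\times)$.

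Vectors in $\mathbb R^3$ are identified with imaginary quaternions in $\mathbb H\cong\mathbb R^4$. A unit quaternion $q$ represents $R$ if $Rw=qwq^*$ for all $w$. If $R$ is not a half-turn, its *Gibbs vector* is $x=\operatorname{Im}q/\operatorname{Re}q$, and
$$\operatorname{tr}(R\omega^\times)=-\frac{4\,\omega^\top x}{1+|x|^2}.\tag{1}$$
In these coordinates, the rotations of angle at most $\delta<\pi$ form the ball $\mathcal B_\delta$ of radius $\tan(\delta/2)$. A segment in $\mathcal B_\delta$ is the central projection of a great-circle arc in a cap of radius $\delta/2$. It is therefore a geodesic arc of $\mathbf{SO}(3)$ of length at most $2\delta$.

### 2.2 Lie Groups

The group $\mathbf{SIM}_2(3)$ and its Lie algebra consist, respectively, of the matrices
$$(R,V,A)=\begin{pmatrix}R&V\\0&A\end{pmatrix},\qquad(\Omega,W,S)=\begin{pmatrix}\Omega^\times&W\\0&S\end{pmatrix},$$
with $R\in\mathbf{SO}(3)$, $A\in\mathbf{GL}(2)$, $\Omega\in\mathbb R^3$, $V,W\in\mathbb R^{3\times2}$ and $S\in\mathbb R^{2\times2}$. The subgroup $\mathbf{SE}_2(3)$ is given by $A=I_2$ and its algebra by $S=0$. Their elements are written $(R,V)$ and $(\Omega,W)$. We identify $R\in\mathbf{SO}(3)$ with $(R,0)$.

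## 3. Problem Description

The navigation state is $X=(R,V)\in\mathbf{SE}_2(3)$, where $V=(v\ \ p)$. It obeys
$$\dot R=R\Omega^\times,\qquad\dot v=Ra+g,\qquad\dot p=v,\tag{2}$$
with known gravity $g$ and measured, piecewise continuous inputs $\Omega$ and $a$. Set
$$C_p=\begin{pmatrix}0\\1\end{pmatrix},\qquad W_G=(g\ \ 0),\qquad S_N=\begin{pmatrix}0&-1\\0&0\end{pmatrix},$$
and let $U=(\Omega,(a\ \ 0))$, $G=(0,W_G)$ and $N=(0,0,S_N)$.

The observer of [1] has an estimate $\hat X=(\hat R,\hat V)$ and an auxiliary state $Z=(R_Z,V_Z,A_Z)$, with
$$\dot{\hat X}=\hat XU+G\hat X+N\hat X-\hat XN+Z\Delta Z^{-1}\hat X,\qquad\dot Z=(G+N)Z-Z\Gamma.\tag{3}$$
The correction terms are $\Delta=(\Omega_\Delta,W_\Delta)$ and $\Gamma=(\Omega_\Gamma,W_\Gamma,S_\Gamma)$. By [1, Lemma 5.1], the error $E=(R_E,V_E):=Z^{-1}X\hat X^{-1}Z$ satisfies
$$\dot E=\Gamma E-E\Gamma-E\Delta.\tag{4}$$
With $B:=V_ZA_Z^{-1}$ and $\hat B:=\hat R^\top(\hat V-B)$, its components are
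$$R_E=R_Z^\top R\hat R^\top R_Z,\qquad V_E=R_Z^\top(V-B-R\hat B)A_Z.\tag{5}$$

A *cost* is a $C^2$ function $\mathcal L:\mathbf{SE}_2(3)\to[0,\infty)$ with $\mathcal L(I)=0$ and positive definite Hessian at $I$. Its derivative along (4) is written $\dot{\mathcal L}(E)$. The *standard cost* of [1] is $\mathcal L_0=\operatorname{tr}(I_3-R_E)+|V_E|^2$, for which
$$\dot{\mathcal L}_0=\operatorname{tr}(R_E\Omega_\Delta^\times)+2\big\langle V_E,\ W_\Gamma-R_E(W_\Gamma+W_\Delta)-V_ES_\Gamma\big\rangle.\tag{6}$$

A *sensor* is a closed set $\mathcal S\subset\mathbf{SE}_2(3)\times\mathbb R^m$. A reading $y$ states that $X$ lies in the *measurement set* $F_y=\{X:(X,y)\in\mathcal S\}$. This includes every continuous output $y=h(X)$. Known parameters, such as satellite positions, may be included in $y$.

**Definition 3.1.** Let $\mathcal U$ be a neighbourhood of $I$. A *module* for $\mathcal S$ and $\mathcal L$ on $\mathcal U$ is a map $(\hat X,Z,y)\mapsto(\Delta,\Gamma)$ such that, for every $(\hat X,Z,y)$ and every $X\in F_y$ with $E\in\mathcal U$,
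$$\dot{\mathcal L}(E)\le0,\qquad\text{with strict inequality if }\hat X\notin F_y.$$

No regularity of the map is assumed. Since (4) is linear in $(\Delta,\Gamma)$, a sum of modules for a common cost decreases that cost unless the estimate agrees with every reading. The dissipation inequalities in [1, Lemmas 5.5–5.8] show that its position, velocity and magnetometer corrections, with positive gains, are modules for $\mathcal L_0$ on every set
$$\mathcal U_\delta:=\{E:d(I,R_E)\le\delta\},\qquad0<\delta<\pi.$$
The problem considered here is to determine all sensors that admit a module.

## 4. Lie Group Interpretation

Each observer state defines an *error map* $\Phi(X)=Z^{-1}X\hat X^{-1}Z$, with $\hat X=\Phi^{-1}(I)$. Let $\mathcal A$ be the set of error maps.

A *rotation circle* is a curve $\gamma(s)=Y_1\rho(s)Y_2$ with $Y_1,Y_2\in\mathbf{SE}_2(3)$. Equivalently,
$$\gamma(s)=\big(e^{su^\times}R_0,\ O+e^{su^\times}(V_0-O)\big)\tag{7}$$
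for a state $(R_0,V_0)$, a unit vector $u$ and a centre $O\in\mathbb R^{3\times2}$. Attitude, velocity and position turn together, with no translation along $u$.

**Definition 4.1.** A closed set $F\subset\mathbf{SE}_2(3)$ is *$\delta$-convex* if, for every rotation circle $\gamma$ and every $0<\theta\le\delta$,
$$\gamma(-\theta),\gamma(\theta)\in F\quad\Longrightarrow\quad\gamma([-\theta,\theta])\subset F.$$

**Lemma 4.2.** *The set $\mathcal A$ is a group. It contains the left and right translations, the scalings $D_\lambda(R,V)=(R,\lambda V)$ for $\lambda>0$, and the flow of (4) for constant $(\Delta,\Gamma)$. It acts transitively on parametrised rotation circles. Inversion also maps rotation circles to rotation circles.*

*Proof.* The error maps are exactly the maps $X\mapsto Z_1XZ_2$ in which $Z_1,Z_2\in\mathbf{SIM}_2(3)$ have mutually inverse $\mathbf{GL}(2)$ blocks: take $Z=Z_1^{-1}$ and $\hat X=(Z_2Z_1)^{-1}$. These form a group containing the translations, the scalings and the flow $E\mapsto e^{t\Gamma}Ee^{-t(\Gamma+\Delta)}$.

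Every error map is a composition of translations and a conjugation by some $(I_3,0,A)$. This conjugation fixes each $\rho(s)$, so rotation circles are preserved. Translations already act transitively on them. Finally, $\rho(-s)$ is the conjugate of $\rho(s)$ by a fixed half-turn. ∎

Thus $\delta$-convexity is preserved by error maps and by inversion.

## 5. Observer Design

### 5.1 Existence of Modules

**Theorem 5.1.** *Let $\mathcal S$ be a sensor.*

1. *For each $\delta\in(0,\pi)$, the following are equivalent.*
   - *(a) Every $F_y$ is $\delta$-convex.*
   - *(b) There is a module for $\mathcal L_0$ on $\mathcal U_\delta$.*
   - *(c) There is a $C^\infty$ module for $\mathcal L_0$ on $\mathcal U_\delta$ of the form $\Delta=(\omega,0)$, $\Gamma=(0,0,sI_2)$, where $|\omega|\le1$, $0\le s\le1$, and both vanish when $\hat X\in F_y$.*
2. *If there is a module for some cost on some neighbourhood of $I$, then (a)–(c) hold for some $\delta>0$.*

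*Proof.* **Proof of item 1:** Clearly (c) implies (b).

The step from (b) to (a) is the midpoint argument of [11, Lemma 2.7]. Suppose $\gamma(\pm\theta)\in F_y$ with $\theta\le\delta$, and choose an observer state whose error map sends $\gamma$ to $\rho$. By (6), the values $\dot{\mathcal L}_0(\rho(\pm\theta))$ sum to zero. They cannot both be negative, so $\gamma(0)=\hat X\in F_y$. Bisection and closedness give (a).

Now assume (a). Let $\mathcal O$ be the open set of triples $\zeta=(\hat X,Z,y)$ with $\hat X\notin F_y$. Fix $\zeta_0\in\mathcal O$, with error map $\Phi_0$ and reading $y_0$. The Gibbs vectors of the rotations in $\Phi_0(F_{y_0})\cap\mathbf{SO}(3)\cap\mathcal U_\delta$ form a compact convex set, possibly empty, that does not contain $0$. Choose $\omega$ with $\omega^\top x>0$ on this set.

We claim that there are $s>0$ and a neighbourhood of $\zeta_0$ in $\mathcal O$ on which
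$$\operatorname{tr}(R_E\omega^\times)-2s|V_E|^2<0\qquad\text{for all }E\in\Phi(F_y)\cap\mathcal U_\delta.\tag{8}$$
Otherwise there are $\zeta_j\to\zeta_0$ and errors $E_j$ violating (8) with $s=j$. Then $V_{E_j}\to0$, and a subsequence converges to a rotation $Q\in\mathcal U_\delta$ with $\operatorname{tr}(Q\omega^\times)\ge0$. Since $\mathcal S$ is closed, $Q\in\Phi_0(F_{y_0})$. This contradicts (1) and the choice of $\omega$.

Choose countably many smooth functions $\chi_j\ge0$ whose positivity sets cover $\mathcal O$. Take each to be compactly supported in such a neighbourhood, with associated constants $(\omega_j,s_j)$. Define
$$(\omega,s)=\sum_j\epsilon_j\chi_j\cdot(\omega_j,s_j),$$
where the $\epsilon_j>0$ are small enough that the series converges with all derivatives and is bounded by one. By (6) and (8), this module satisfies (c).

**Proof of item 2:** A general cost has no symmetry that forces two derivatives to cancel. We obtain the cancellation by minimisation instead.

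*Step 1: a pair of errors that no correction can improve.* For small $\theta>0$, let $\mathcal P_\theta$ be the set of pairs $(\gamma(-\theta),\gamma(\theta))$, over all rotation circles. A pair $(E_-,E_+)$ belongs to $\mathcal P_\theta$ exactly when $E_+E_-^{-1}=(Q,W)$ is conjugate to $\rho(2\theta)$. This means that $Q$ has angle $2\theta$ and the columns of $W$ are orthogonal to its axis. Hence $\mathcal P_\theta$ is closed.

Choose a compact neighbourhood $\mathcal N\subset\mathcal U$ of $I$ on which $\mathcal L(E)$ is at least a positive multiple of $|E-I|^2$. Let $E_\pm=Y_1\rho(\pm\theta)Y_2$ minimise $\mathcal L(E_-)+\mathcal L(E_+)$ over $\mathcal P_\theta\cap\mathcal N^2$. Comparison with $\rho(\pm\theta)$ shows that the minimum is $O(\theta^2)$. Thus $E_\pm=I+O(\theta)$, and both lie in the interior of $\mathcal N$ for small $\theta$.

The flow of (4) preserves $\mathcal P_\theta$ by Lemma 4.2. Therefore
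$$\dot{\mathcal L}(E_-)+\dot{\mathcal L}(E_+)=0\qquad\text{for all }(\Delta,\Gamma).\tag{9}$$

*Step 2: the pair is almost centred.* Write $E_\pm=\exp\xi_\pm$, and let $H$ be the Hessian of $\mathcal L$ at $I$. With $\Gamma=0$, equation (9) gives $H(\xi_-+\xi_+,\Delta)=o(\theta)$ for every $\Delta$. So $\xi_-+\xi_+=o(\theta)$.

The attitude of $Y_1Y_2$ is the midpoint of the attitudes of $E_\pm$, and its quaternion is the normalised sum of their quaternions near $1$. Its angle is therefore $o(\theta)$. The element $(R_\theta,V_\theta):=Y_1^{-1}Y_2^{-1}$ is conjugate to $(Y_1Y_2)^{-1}$. Hence there is $\delta\in(0,\pi/2)$ such that Step 1 applies and
$$d(I,R_\theta)\le\theta/4\qquad\text{for all }0<\theta\le\delta.\tag{10}$$

*Step 3: measurement sets contain approximate midpoints.* Suppose $\Psi\in\mathcal A$ and $\rho(\pm\theta)\in\Psi(F_y)$, with $\theta\le\delta$. Consider the error map $\Phi(X)=Y_1D_\lambda(\Psi(X))Y_2$. Both $E_\pm$ lie in $\Phi(F_y)\cap\mathcal U$, so (9) and Definition 3.1 force $I\in\Phi(F_y)$. That is, $(R_\theta,V_\theta/\lambda)\in\Psi(F_y)$. Letting $\lambda\to\infty$ gives $R_\theta\in\Psi(F_y)$.

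Composing $\Psi$ with translations by rotations, we see that every set $K=\Psi(F_y)\cap\mathbf{SO}(3)$ satisfies
$$Q_1\rho(-\theta)Q_2,\ Q_1\rho(\theta)Q_2\in K\quad\Longrightarrow\quad Q_1R_\theta Q_2\in K\tag{11}$$
for all rotations $Q_1,Q_2$ and all $0<\theta\le\delta$. By (10), if a set satisfying (11) contains two points at distance $2r\le2\delta$, then it contains a point within $r/4$ of their midpoint.

*Step 4: from approximate midpoints to the arc.* Suppose $\gamma(\pm\theta)\in F_y$ with $\theta\le\delta$. Choose $\Psi$ sending $\gamma$ to $\rho$, and define $K$ as above. Let $\sigma$ be conjugation by $\rho(\pi)$, which is an isometric involution. The closed set $K'=K\cap\sigma(K)$ is $\sigma$-invariant, satisfies (11), and contains $\rho(\pm\theta)$.

Choose $P_0\in K'$ with $d(I,P_0)\le\theta/4$. Given $P_j\in K'$, set $r_j=\frac12d(P_j,\sigma P_j)$, and choose $P_{j+1}\in K'$ within $r_j/4$ of the midpoint of $P_j$ and $\sigma P_j$. That midpoint is fixed by $\sigma$, so
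$$r_0\le\theta/4,\qquad r_{j+1}\le r_j/4,\qquad d(P_j,P_{j+1})\le5r_j/4.$$
The sequence converges to a point of $K'$ that is fixed by $\sigma$ and has angle at most $\theta/4+5\theta/12<\theta$. A fixed point of $\sigma$ is either a half-turn or a rotation about $\mathbf e_3$. So the limit is $\rho(s)$ with $|s|<\theta$.

The same argument applies to every subarc with endpoints in $F_y$. The closed set $\{s\in[-\theta,\theta]:\gamma(s)\in F_y\}$ therefore has no gaps, and $F_y$ is $\delta$-convex. ∎

### 5.2 Design of Individual Correction Terms

The construction above is not explicit, but a closed form exists for a large class. Call a sensor *quaternion-linear* if
$$F_y=\{X:\Lambda_y(q,vq,pq)=0\},$$
where $q$ represents $R$ and $\Lambda_y:\mathbb H^3\to\mathbb R^l$ is real-linear and smooth in $y$. These are the trident quaternion coordinates of [12], up to scaling. Linear constraints of this kind were used for pose estimation in [13].

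The class contains every constraint
$$Vc+R\ell=b,\qquad c\in\mathbb R^2,\quad\ell,b\in\mathbb R^3,\tag{12}$$
since (12) is equivalent to $(Vc)q+q\ell-bq=0$. These are the invariant observations of [4], and they cover the first three rows of Table 1.

Let $\hat q$ represent $\hat R$, and let $B_i,\hat B_i$ be the columns of $B,\hat B$. The observer can compute the linear map
$$Mx:=\Lambda_y(x,\ B_1x+x\hat B_1,\ B_2x+x\hat B_2),\qquad x\in\mathbb H.$$
The residual $r:=M\hat q=\Lambda_y(\hat q,\hat v\hat q,\hat p\hat q)$ vanishes exactly when $\hat X\in F_y$.

**Lemma 5.2.** *For a quaternion-linear sensor, choose $k_0>0$ and set $\kappa=|\Lambda_y|\,|A_Z^{-1}|$ and $k=k_0/(1+\kappa^2)$. Define*
$$\Omega_\Delta=-2kR_Z^\top\operatorname{Im}\big((M^\top r)\hat q^*\big),\qquad S_\Gamma=2k\kappa^2I_2,$$
*with all other components zero. Then, for all $X\in F_y$,*
$$\dot{\mathcal L}_0\le-4k\langle q,\hat q\rangle^2|r|^2.$$
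*In particular, this is a smooth module on every $\mathcal U_\delta$.*

*Proof.* The formula does not depend on the sign of $\hat q$. From (3),
$$\dot{\hat q}=\tfrac12\hat q\Omega-k\big(M^\top M\hat q-|r|^2\hat q\big).\tag{13}$$
By (5) and the constraint, $|Mq|\le\kappa|V_E|$. Put $\eta=\langle q,\hat q\rangle$, so that $\operatorname{tr}(I_3-R_E)=4(1-\eta^2)$. Then
$$\dot{\mathcal L}_0=-8k\eta^2|r|^2+8k\eta\langle Mq,r\rangle-4k\kappa^2|V_E|^2\le-4k\eta^2|r|^2.$$
Finally, $\eta=0$ only when $R_E$ is a half-turn. ∎

### 5.3 Sustaining the Auxiliary State

From (3), $\frac{d}{dt}\log|\det A_Z|=-\operatorname{tr}S_\Gamma$. The modules above can only shrink $|\det A_Z|$, and a small error says little about $\hat X$ if $A_Z$ degenerates. In [1], this is counteracted by GNSS.

Say that a sensor *sustains the auxiliary state* if there is a cost with compact sublevel sets for which the following holds. At every $(\hat X,Z,y)$, some correction has $\operatorname{tr}S_\Gamma<0$ and $\dot{\mathcal L}(E)\le0$ for all $X\in F_y$.

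**Theorem 5.3.** *A sensor sustains the auxiliary state if and only if each $F_y$ is contained in a set of the form (12) with $c\ne0$.*

*Proof.* Sufficiency follows the computation in [1, Lemma 5.5]. Put $\tilde c=A_Z^{-1}c$, $\mu=R_Z^\top(b-Bc)$ and $\hat\mu=R_Z^\top\hat R(\ell+\hat Bc)$. Then $V_E\tilde c=\mu-R_E\hat\mu$ on $F_y$. The correction with nonzero components
$$W_\Delta=(\mu-\hat\mu)\tilde c^\top,\qquad W_\Gamma=-\mu\tilde c^\top,\qquad S_\Gamma=-\tfrac12\tilde c\tilde c^\top\tag{14}$$
gives $\dot V_E=-\frac12V_E\tilde c\tilde c^\top$, and hence $\dot{\mathcal L}_0=-|V_E\tilde c|^2$.

For necessity, suppose some $F_y$ lies in no such set. The triples $(c,\ell,b)$ satisfying (12) throughout $F_y$ form a linear space on which $c=0$. Finitely many states $X_j=(R_j,V_j)\in F_y$ already define this space. Consequently, $A=0$ on the kernel of the linear map
$$\mathcal T(A,W,W')=(V_jA-W-R_jW')_j,$$
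and so $|A|$ is bounded by a multiple of $|\mathcal T(A,W,W')|$.

Let $J=\sum_j\mathcal L(\Phi(X_j))$, regarded as a function of the observer state. By (5), $\mathcal T(A_Z,V_Z,\hat BA_Z)$ is bounded on each sublevel set of $J$, and hence so is $A_Z$. We can therefore choose a smooth function $\phi$, with $\phi'>0$, such that $\phi(J)\ge J+2|A_Z|$ at every observer state.

Consider $\phi(J)-\log|\det A_Z|$. Since $\log|\det A|\le|A|$, this function is at least $J+|A_Z|$. Along a minimising sequence, $A_Z$ thus stays in a compact subset of $\mathbf{GL}(2)$. The pair $(V_Z,\hat BA_Z)$ is bounded after subtracting elements of $\ker\mathcal T$, which changes none of the errors $\Phi(X_j)$. The remaining coordinates $R_Z,\hat R$ range over compact sets, so a minimiser exists.

At the minimiser, differentiation along the flow of (4) gives
$$\phi'(J)\sum_j\dot{\mathcal L}(\Phi(X_j))+\operatorname{tr}S_\Gamma=0$$
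for every correction. Hence every non-increasing correction has $\operatorname{tr}S_\Gamma\ge0$ at this observer state. ∎

## 6. Classification of Sensors

### 6.1 Scalar Outputs

**Theorem 6.1.** *A nonconstant continuous output $h:\mathbf{SE}_2(3)\to\mathbb R$ admits no module, for any cost and on any neighbourhood of $I$.*

The proof uses Frankel's idea [14] that positive curvature draws totally geodesic hypersurfaces together.

*Proof.* Suppose a module exists. By Theorem 5.1, the level sets of $h$ are $\delta$-convex for some $\delta>0$. Fix $\Psi\in\mathcal A$ and let $f$ be the restriction of $h\circ\Psi$ to $\mathbf{SO}(3)$. On a geodesic arc of length at most $2\delta$, the function $f$ has connected level sets and is therefore monotone.

If $f$ is not constant, there are values $c_1<c_2$ such that the nonempty compact sets $K_1=\{f\le c_1\}$ and $K_2=\{f\ge c_2\}$ are at distance $2r\in(0,\delta)$. After an isometry, a closest pair has Gibbs vectors $-t\mathbf e_3\in K_1$ and $t\mathbf e_3\in K_2$, where $t=\tan(r/2)$.

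By monotonicity, $\mathcal B_\delta\setminus K_2$ is convex. It contains the open ball of radius $t$ about $0$, but not $t\mathbf e_3$. It thus contains no point with $x_3>t$, since $t\mathbf e_3$ lies between any such point and a point of that ball. As $K_2$ is closed, $(\epsilon,0,t)\in K_2$ for small $\epsilon>0$. Likewise $(\epsilon,0,-t)\in K_1$. The distance between these two rotations is
$$4\arctan\frac{t}{\sqrt{1+\epsilon^2}}<2r,$$
which is a contradiction.

Hence $h$ is constant on every rotation circle. The conjugates of the elements $\rho(s)$ generate $\mathbf{SE}_2(3)$, so $h$ is constant. ∎

### 6.2 Position and Velocity Measurements

Any batch of pseudoranges, Doppler shifts and altitudes taken at the inertial sensor's location constrains only $(v,p)$. All such constraints can be classified.

**Theorem 6.2.** *Let $\mathcal M$ be a nonempty, closed, proper subset of $\mathbb R^{3\times2}$. The set $\{X:V\in\mathcal M\}$ is $\delta$-convex for some $\delta>0$ if and only if $\mathcal M$ is a single point or*
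$$\mathcal M=\{(v\ \ p):\alpha v+\beta p=\nu\}\tag{15}$$
*for quaternions $\alpha,\beta,\nu$ with $(\alpha,\beta)\neq0$. In these cases it is $\delta$-convex for every $\delta<\pi$.*

*Proof.* The listed sets are quaternion-linear, as is seen by multiplying their equations on the right by $q$. Sufficiency then follows from Lemma 5.2 and Theorem 5.1.

For necessity, let $V_0$ and $V_0+D$ be distinct points of $\mathcal M$, and let $u$ be any unit vector with $u^\top D=0$. Identify the plane $V_0+\operatorname{span}(D,u^\times D)$ with $\mathbb C$, and let $K$ be its intersection with $\mathcal M$.

By (7), every Euclidean circle in this plane is the $V$-component of a rotation circle. So $K$ contains every arc of central angle at most $2\delta$ between two of its points. Letting the angle tend to zero shows that $K$ is convex. Moreover, about the midpoint of each chord, $K$ contains a disc whose radius is a fixed positive multiple of the chord's length.

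If $K\ne\mathbb C$, its boundary is locally the graph of a convex function and has a point of differentiability. Join the boundary points at abscissae $\pm\epsilon$ from that point. This chord has length at least $2\epsilon$, but its midpoint is within $o(\epsilon)$ of the boundary. This contradiction shows that $K=\mathbb C$.

It follows that $\mathcal M$ is an affine subspace. Its direction space $\mathcal D$ contains $u^\times D$ whenever $D\in\mathcal D$ and $u^\top D=0$. Assume $\mathcal D\neq0$.

If $\mathcal D$ contains a rank-one matrix $wc^\top$, then it contains $\mathbb R^3c^\top$. Any further element would give, by subtraction, a rank-one matrix with an independent row, and hence all of $\mathbb R^{3\times2}$. So $\mathcal D=\mathbb R^3c^\top$, which gives (15) with real $\alpha,\beta$.

Otherwise, every nonzero $D=(d_v\ \ d_p)\in\mathcal D$ has rank two, and $d_v$ is a linear function of $d_p$ on $\mathcal D$. If $\dim\mathcal D=3$, a real eigenvector of this function would give a rank-one element. Thus $\mathcal D=\operatorname{span}(D,u^\times D)$. The quaternion $\lambda=d_vd_p^{-1}$ lies in $\mathbb R+\mathbb Ru$ and is not real. It commutes with $u$, so all elements of $\mathcal D$ solve $v=\lambda p$. The real part of this equation forces $u^\top p=0$. Its solution space is therefore two-dimensional and equals $\mathcal D$. ∎

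The non-real case gives an unexpected family. For $w\ne0$, the quaternion $v-wp$ encodes the pair $(w^\top p,\ v-w\times p)$. This is the velocity relative to a frame spinning at rate $w$, together with the coordinate along the spin axis.

**Corollary 6.3.** *Suppose a sensor constrains only one of the vectors $v$, $p+R\ell$, $R^\top v$ or $R^\top(b-p)$, with $\ell,b$ known. If it admits a module, then each possible reading either determines that vector or leaves it unconstrained.*

*Proof.* For $v$ and $p$, this follows from the direction spaces found above. The other cases reduce to these by translations and inversion (Lemma 4.2). ∎

In particular, a batch of pseudoranges that leaves even a two-fold ambiguity in position admits no module.

## 7. Observer Analysis

### 7.1 Convergence of Combined Modules

Consider sensors $\mathcal S_1,\dots,\mathcal S_n$, one of which is GNSS position, with readings $y_i(t)$ satisfying $(X(t),y_i(t))\in\mathcal S_i$. Define the mismatch of a state $X'$ by
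$$\varrho(X',t)=\sum_i\operatorname{dist}\big((X',y_i(t)),\mathcal S_i\big),$$
using Euclidean distance. The trajectory is *uniformly distinguishable* if for each $\epsilon>0$ there are $T,\epsilon'>0$ with the following property. For every $t\ge0$, any solution $X'$ of (2) with the same inputs and with mismatch at most $\epsilon'$ on $[t,t+T]$ satisfies $|X'(t)-X(t)|\le\epsilon$.

The *base correction* is that of [1, Lemma 5.5]. It equals $k_p>0$ times (14) for GNSS position, with $\frac12A_Z^\top K_qA_Z$ added to $S_\Gamma$ for some symmetric positive definite $K_q$.

**Theorem 7.1.** *Suppose $X$, $\Omega$ and $a$ are bounded, and the readings are bounded and uniformly continuous. Apply the base correction plus one module per sensor, in either of the following settings.*

- *(A) The modules are those of Theorem 5.1(c) for a common $\delta$, and $\mathcal L_0(E(0))<2-2\cos\delta$.*
- *(B) The modules are those of Lemma 5.2. The values $Z(0)$ and $V_E(0)$ are arbitrary, and $R_E(0)$ avoids one projective plane in $\mathbf{SO}(3)$, which depends on these values and on the trajectory and readings.*

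*Then $Z$ and $Z^{-1}$ are bounded, $V_E\to0$ exponentially, $\Delta\to0$ and $\varrho(\hat X(t),t)\to0$. If the trajectory is uniformly distinguishable, then $|X-\hat X|\to0$.*

*Proof.* **Boundedness:** The modules together contribute $sI_2$ to $S_\Gamma$, with $s\ge0$ bounded. As in [1], the matrix $P=A_ZA_Z^\top$ satisfies a Riccati equation,
$$\dot P=S_NP+PS_N^\top+k_pC_pC_p^\top-PK_qP-2sP.$$
Taking traces shows that $P$ is bounded. Hence $PK_qP+2sP\le\lambda P$ for some constant $\lambda$, and
$$P(t)\ge e^{-\lambda t}e^{tS_N}P(0)e^{tS_N^\top}+k_p\int_0^te^{-\lambda\tau}\begin{pmatrix}\tau^2&-\tau\\-\tau&1\end{pmatrix}d\tau.$$
So $P$ is uniformly positive definite. The same then holds for
$$\Theta=\tfrac12\big(A_Z^\top K_qA_Z+k_p\tilde c\tilde c^\top\big)+sI_2,\qquad\tilde c=A_Z^{-1}C_p.$$
Substitution in (3) and (4) gives
$$\dot V_E=-V_E\Theta,\qquad\dot V_Z=W_GA_Z+k_p\,p\,\tilde c^\top-V_Z\Theta.\tag{16}$$
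Thus $V_E\to0$ exponentially, and $Z$, $Z^{-1}$ and $\hat X$ are bounded. Solutions exist for all time and have bounded derivatives.

**Avoidance of half-turns:** In setting (A), monotonicity of $\mathcal L_0$ keeps $E$ in $\mathcal U_\delta$.

In setting (B), $s$ depends only on $A_Z$ and the readings. By (16), the signals $Z$ and $V_E$ do not depend on $R_E(0)$. By (5), neither do $\hat B$ and the maps $M_i$. Equation (13) then shows that $\hat q=x/|x|$, where
$$\dot x=\tfrac12x\Omega-\sum_ik_iM_i^\top M_ix,\qquad x(0)=\hat q(0).$$
This equation is linear, and $|x|$ is non-increasing. Moreover,
$$\frac d{dt}\langle q,x\rangle=-\sum_ik_i\langle M_iq,M_ix\rangle=O(|V_E|\,|x|).$$
So $\lim_{t\to\infty}\langle q,x\rangle$ exists and is a linear function of $x(0)$. This function is nonzero, as is seen by taking the solution with $x(t_0)=q(t_0)$ for large $t_0$. Its kernel defines the excluded projective plane. Outside that plane, $|\langle q,\hat q\rangle|$ is eventually bounded away from zero.

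**Convergence:** Each module's contribution to $\dot{\mathcal L}_0$ is non-positive, integrable and uniformly continuous. By Barbalat's lemma, it tends to zero. At every limit point of $(X,\hat X,Z,y_1,\dots,y_n)$, strictness therefore forces $\hat X$ to agree with all readings. There $\Delta=0$, so $\varrho\to0$ and $\Delta\to0$.

Finally, let $X'$ solve (2) with $X'(t)=\hat X(t)$. By Grönwall's inequality, $\sup_{[t,t+T]}|X'-\hat X|\to0$ as $t\to\infty$, for each fixed $T$. The mismatch of $X'$ on this interval thus tends to zero, and uniform distinguishability completes the proof. ∎

### 7.2 The Dead Zone of Barometer and Range Corrections

One might try to admit a barometer by dropping the strict inequality from Definition 3.1. For the standard cost, a substantial obstruction remains. Define the *pivot* $z=BC_p$, and let $\Sigma$ be the sphere with centre $z$ that passes through $\hat p$.

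**Theorem 7.2.** *Let $F=\{X:p\in\mathcal M\}$, where $\mathcal M\subset\mathbb R^3$ is a plane or a sphere. Suppose that $\Sigma$ meets $\mathcal M$ transversally in a circle. Then a correction satisfies $\dot{\mathcal L}_0(E)\le0$ for all $X\in F$ if and only if*
$$\Delta=0,\qquad W_\Gamma=0,\qquad S_\Gamma+S_\Gamma^\top\ge0.$$

*Proof.* Sufficiency is immediate from (6). For necessity, put $\hat\mu=R_Z^\top(\hat p-z)$. By (5),
$$p=z+R_Z(R_E\hat\mu+V_EA_Z^{-1}C_p).\tag{17}$$
The errors in $\Phi(F)$ with $V_E=0$ form the set $K=\{Q:Q\hat\mu\in\mathcal C\}$. Here $\mathcal C=\{\mu:|\mu|=|\hat\mu|,\ n^\top\mu=\eta\}$ for some unit vector $n$ and some $|\eta|<|\hat\mu|$.

For $\mu\in\mathcal C\setminus\{-\hat\mu\}$ and any $t\in\mathbb R$, the rotation with Gibbs vector
$$x=\frac{\hat\mu\times\mu}{|\hat\mu|^2+\hat\mu^\top\mu}+t(\mu+\hat\mu)$$
sends $\hat\mu$ to $\mu$. Equations (1) and (6) give $\Omega_\Delta^\top x\ge0$ for all $t$, and hence
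$$\Omega_\Delta^\top(\mu+\hat\mu)=0,\qquad\Omega_\Delta^\top(\hat\mu\times\mu)\ge0.$$
The first condition gives $\Omega_\Delta=\lambda n$ with $\lambda(\eta+n^\top\hat\mu)=0$. If $\lambda\ne0$, then $|n^\top\hat\mu|<|\hat\mu|$, so $n\times\hat\mu\neq0$. But then $\mu^\top(n\times\hat\mu)$ takes both signs on $\mathcal C$, contradicting the second condition. Thus $\Omega_\Delta=0$.

Fix $Q\in K$ and $D\in\mathbb R^{3\times2}$. Transversality and the implicit function theorem, applied to (17), give a curve $(Q(\tau),\tau D)$ in $\Phi(F)$ with $Q(0)=Q$. Along it,
$$\dot{\mathcal L}_0=2\tau\langle D,\ W_\Gamma-Q(\tau)(W_\Gamma+W_\Delta)\rangle-2\tau^2\langle D,DS_\Gamma\rangle\le0$$
for small $\tau$ of either sign. Hence $Q(W_\Gamma+W_\Delta)=W_\Gamma$ for all $Q\in K$.

The set $K$ is invariant under right multiplication by rotations about $\hat\mu$, so the columns of $W_\Gamma+W_\Delta$ are parallel to $\hat\mu$. Since $Q\hat\mu$ is not constant on $K$, these columns vanish. Thus $W_\Gamma=W_\Delta=0$, and the remaining term gives $S_\Gamma+S_\Gamma^\top\ge0$. ∎

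The surviving corrections are exactly those available with no sensor. For a barometer $y=\mathbf e_3^\top p$, this *dead zone* is the open set
$$|y-\mathbf e_3^\top z|<|\hat p-z|.$$
It contains a neighbourhood of almost every state with zero innovation. Its boundary is sharp. If $\Sigma$ misses $\mathcal M$, then (17) bounds $|V_E|$ away from zero on $F$, and any $\Delta$ becomes non-increasing once $S_\Gamma$ is a large multiple of $I_2$.

**Corollary 7.3.** *Suppose the only sensors are a barometer and finitely many nonzero ranges to beacons on $C^1$ paths. Let the correction be a sum of one term per measurement, each satisfying $\dot{\mathcal L}_0\le0$ on its entire measurement set. Fix any vehicle trajectory. For almost every $Z(0)$, every absolutely continuous observer solution with $V_E(0)=0$ has constant attitude error $d(R,\hat R)$. In particular, convergence fails from initial estimates arbitrarily close to the true state.*

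*Proof.* While $\Delta=0$ and $W_\Gamma=0$, equation (4) keeps $V_E=0$ and the angle of $R_E$ constant. Equation (3) gives $\dot B=W_G-BS_N$, so the pivot follows the parabola $\ddot z=g$.

By (17), $p$ then lies on $\Sigma$ and on every measurement surface. Each intersection is a transversal circle unless $z$ lies on the normal line to that surface at $p$.

For fixed $\dot z(0)$, the values of $z(0)$ for which the parabola ever lies on one of these moving lines form finitely many $C^1$ images of two-dimensional sets. They have measure zero in $\mathbb R^3$.

For all other values, the observer starts in the dead zone of every sensor, where Theorem 7.2 gives $\Delta=0$ and $W_\Gamma=0$. At a first exit time we would still have $V_E=0$, with $z$ on the parabola. The state would then still lie in all the open dead zones, which is a contradiction. ∎

## 8. Conclusion

A sensor admits a module in the $\mathbf{SIM}_2(3)$ architecture exactly when its measurement sets are convex along uniformly short rotation arcs. Replacing the standard cost by any other cost with a nondegenerate minimum admits no further sensors. Under Definition 3.1, this answers the barometer question of [1] in the negative, and likewise excludes one module per satellite range. Quaternion-linear sensors all share one explicit module.

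The obstructions concern memoryless terms that are certified separately. They do not apply to cascades such as [8], or to designs certified only for a complete sensor suite. For a general cost we prove failure at some observer states, while the open dead zone is established only for the standard cost. It remains open whether such a zone exists for every cost, and how much memory a barometer needs in order to be used as a module.
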